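# A Short Proof for the Breakpoint Exact Algorithm in Choice-Based Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Breakpoint Exact Algorithm (BEA) of Haering, Legault, Torres, Ljubić and Bierlaire solves the simulated, uncapacitated choice-based pricing problem in $O(J!(NR)^J\log(NR))$ arithmetic operations, for $J$ products, $N$ customers and $R$ draws, with $NR\ge2$. The assumptions are theirs: utilities are linear and decreasing in price, prices lie in bounded nonnegative intervals, and ties favor the more expensive alternative. The proof rounds any feasible price vector up to the lexicographically first vector above it that the algorithm enumerates. One chain of inequalities shows that no customer pays less after the rounding. No iterated exchange, case analysis or compactness argument is needed. As a complement, we show that sharing work between orderings and listing equal prices by index reduces the running time to $O(J(NR+2)^J\log(NR))$.

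**Keywords:** discrete choice models, optimal pricing, exact algorithms, breakpoints

## 1 Introduction

When a supplier sells substitutable products, raising one price moves customers to the other products, so the prices have to be chosen jointly. Paneque et al. (2021) handle general random utility models by simulation, which replaces random demand with finitely many deterministic customers. The resulting revenue function is discontinuous and non-concave.

For utilities of the form "valuation minus price", optimal prices are known to be related to shortest paths. Once customers are assigned to products, the best prices are distances in a graph (Dobson & Kalish, 1988; see also Shioda et al., 2011). Chen et al. (2013) partition the price space into cells and show that each cell is dominated, valuation by valuation, by a vector of such distances. These arguments rely on difference constraints, which are lost when price sensitivities vary across products.

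Haering et al. (2023) allow arbitrary negative price coefficients. Their BEA prices the products from cheapest to dearest. Each product is placed at its upper bound or at a *breakpoint*, where some customer is indifferent between it and the best alternative already priced. Their main theoretical result is that this search contains an optimal solution (their Proposition 4.1) and takes $O(J!(NR)^J\log(NR))$ time (their Proposition 4.2). Haering et al. (2025) extend the algorithm to capacities and derive a heuristic from it.

The optimality proof of Haering et al. (2023) raises one price to its next candidate value, checks by cases that revenue does not fall, and repeats. A raised price can overtake other prices, and it moves the breakpoints of later products. Completing that proof therefore requires re-sorting the products and arguing that the process stops. Their Section 3.4 also gives an informal perturbation argument, which presupposes an optimal solution and does not cover prices that can rise without changing the revenue.

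We replace these arguments with a single minimal choice in a finite set. The existence of an optimum becomes a consequence, and the conclusion holds for each customer separately. The algorithm, the idea of raising prices to breakpoints, and the operation count in Proposition 4.2 are due to Haering et al. (2023). A customer-by-customer comparison appears in Chen et al. (2013). Our contributions are the lexicographic rounding argument and the sharper counts in Section 5 and Appendix A. Comparisons refer to the 2023 report, as we have not examined the proof in the journal version (Haering et al., 2024).

Section 2 states the problem, and Section 3 defines the solutions that the BEA enumerates. Section 4 proves optimality and the running time. Section 5 contains the faster variant, and Section 6 concludes.

## 2 Problem definition

A supplier prices the products $1,\dots,J$. Alternative $0$ is the opt-out and has price $0$ in every price vector. A price vector $p$ is *feasible* if $p_j\in[p_j^L,p_j^U]$ for every product $j$, where $0\le p_j^L\le p_j^U<\infty$. Vectors are compared componentwise.

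We call each of the $M=NR$ pairs of an individual and a draw a *customer*, and we assume $M\ge2$. Customer $m$ has a choice set $C_m\subseteq\{0,\dots,J\}$ containing $0$. The utilities of the available alternatives at price $x$ are

$$
u_{0m}(x)=c_{0m},\qquad u_{jm}(x)=c_{jm}+\beta_{jm}x\quad\text{with }\beta_{jm}<0\quad(j\ge1).
$$

Each customer picks an available alternative of maximum utility, and a most expensive one in case of a tie. This is the optimistic convention of bilevel pricing (Labbé et al., 1998). Let $\pi_m(p)$ be the price that $m$ pays. The choice-based pricing problem (CPP) is

$$
\max_{p\text{ feasible}}\ \frac1R\sum_{m=1}^M\pi_m(p).
$$

Running times count arithmetic operations and comparisons.

## 3 Breakpoints

Suppose that distinct products $s_1,\dots,s_k$ have received prices $q_{s_1}\le\dots\le q_{s_k}$, and put $s_0=0$. The best utility available so far to customer $m$ is

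$$
h_m=\max\bigl\{u_{im}(q_i): i\in\{s_0,\dots,s_k\}\cap C_m\bigr\}.
$$

For an unpriced product $j\in C_m$, the *breakpoint* of $m$ is the unique number $b_{jm}$ with $u_{jm}(b_{jm})=h_m$. We set $b_{jm}=-\infty$ if $j\notin C_m$. If $j$ is priced next, its candidate prices are

$$
\bar{\mathcal P}_j=\bigl(\{b_{j1},\dots,b_{jM}\}\cup\{p_j^U\}\bigr)\cap\bigl[\max\{p_j^L,q_{s_k}\},\,p_j^U\bigr].
$$

A *partial solution* is a list of priced products in which every price is a candidate given the preceding entries. A *breakpoint solution* is a partial solution containing all $J$ products, and we denote it by its price vector. In other words, it lists feasible prices in nondecreasing order, and each price is either its product's upper bound or a breakpoint against the preceding alternatives.

There are at most $J!(M+1)^J$ breakpoint solutions. The vector $p^U$, listed in nondecreasing order, is one of them.

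The ordering is part of the solution and cannot be prescribed. For example, take the price intervals $[0,2]$ and $[0,1]$, and let every customer have $C_m=\{0,1\}$, $c_{0m}=0$ and $u_{1m}(x)=3-x$. Feasible vectors with $p_1\le p_2$ exist. However, pricing product 1 first forces $q_1=2$, which leaves no candidate for product 2.

## 4 Breakpoint exact algorithm (BEA)

We first show that it suffices to search the breakpoint solutions.

**Proposition 4.1.** *For every feasible $p$, there is a breakpoint solution $q\ge p$ with $\pi_m(q)\ge\pi_m(p)$ for every customer $m$. In particular, some breakpoint solution is optimal for the CPP.*

*Proof.* There are finitely many breakpoint solutions $q\ge p$, and $p^U$ is one. Choose one whose list of prices $(q_{s_1},\dots,q_{s_J})$ is lexicographically smallest.

Suppose that a customer $m$ picks $j$ under $p$ and $i$ under $q$, with $q_i<p_j$. Then $j\ne0$, and

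$$
u_{jm}(p_j)\ \ge\ u_{im}(p_i)\ \ge\ u_{im}(q_i)\ >\ u_{jm}(q_j). \tag{1}
$$

The first inequality is the choice of $m$ under $p$, and the second follows from $q\ge p$. The third is the choice of $m$ under $q$, and it is strict because $j$ is dearer than $i$ under $q$. Hence $u_{jm}(t)=u_{im}(q_i)$ for some $t$ with $q_i<p_j\le t<q_j$.

Form a new list. Keep the entries of $q$ priced at most $t$, then put $j$ at price $t$, and then put the remaining products at their upper bounds, in nondecreasing order. These bounds exceed $t$, so the new list is sorted, and its price vector lies between $p$ and $p^U$. Alternative $i$ precedes $j$ and has the highest utility for $m$ among the predecessors of $j$, so $t$ is the breakpoint of $m$ for $j$.

The new list is thus a breakpoint solution above $p$. Its first difference from $q$ is the price $t$ in place of a larger price, which contradicts the choice of $q$. So no customer pays less under $q$, and the best of the finitely many breakpoint solutions is optimal. $\square$

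The BEA enumerates the breakpoint solutions, one ordering at a time. We use the candidate sets as defined in the text of Haering et al. (2023). Their printed pseudocode omits the recursive call at the upper bound and excludes breakpoints at the lower endpoint, and both are included here.

**Algorithm 1: BEA**

For each ordering $s$ of the products, visit the empty partial solution. To visit a partial solution of length $k$:

1. Set $j=s_{k+1}$, sort the breakpoints $b_{jm}$, and form $\bar{\mathcal P}_j$.
2. If $k<J-1$, then for each $x\in\bar{\mathcal P}_j$, visit the extension in which $j$ has price $x$.
3. If $k=J-1$, compute the revenue for each $x\in\bar{\mathcal P}_j$ and update the incumbent.

Return the incumbent once all orderings have been treated.

**Proposition 4.2.** *The BEA returns an optimal solution of the CPP in $O(J!(NR)^J\log(NR))$ operations.*

*Proof.* The algorithm evaluates every breakpoint solution, so its output is optimal by Proposition 4.1.

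With each partial solution, store a pointer to its parent and, for each customer, the utility $h_m$ and the current payment $\eta_m$. When $j$ is appended at price $x$, no earlier alternative is dearer. Customers with $b_{jm}\ge x$ therefore obtain utility $u_{jm}(x)$ and pay $x$, while the others are unaffected. This update takes $O(M)$ operations. In step 3, the revenue at price $x$ is

$$
\frac1R\Bigl(x\cdot\#\{m:b_{jm}\ge x\}+\sum_{m:\,b_{jm}<x}\eta_m\Bigr),
$$

so one sweep through the sorted breakpoints evaluates all candidates. Each visit thus costs $O(M\log M)$.

Since $|\bar{\mathcal P}_j|\le M+1$, each ordering causes at most $2(M+1)^{J-1}$ visits. The total cost is $O(J!(M+1)^{J-1}M\log M)$. This is the stated bound whenever $J$ is fixed or $J\le M$, since in the latter case $(M+1)^{J-1}\le eM^{J-1}$. Appendix A shows that the constant is also absolute when $J>M$. $\square$

Appendix A is needed only for that last refinement. The original proof counts $O(NR)$ branches per level and does not track how the constant depends on $J$.

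## 5 Removing the factorial

This section is not needed for Propositions 4.1 and 4.2. It rests on the observation that the customers who determine the prices also determine their order, much as in the shortest path algorithm of Dijkstra (1959).

Compare pairs (price, product index) lexicographically, and call a partial solution *canonical* if its pairs increase. This only requires equally priced products to be listed by index. The *pruned BEA* explores a single tree. At each partial solution, it tries every unpriced product and every candidate price that keeps the list canonical. The last price is handled by the same sweep as before.

**Proposition 5.1.** *The pruned BEA returns an optimal solution of the CPP in $O(J(NR+2)^J\log(NR))$ operations.*

*Proof.* For optimality, repeat the proof of Proposition 4.1 with canonical solutions, comparing lists of pairs instead of lists of prices. The chain (1) and the number $t$ are obtained as before. In the new list, keep the entries whose pair is smaller than $(t,j)$, and sort the remaining upper bounds by their pairs. Alternative $i$ still precedes $j$, because $q_i<t$. Every product $l$ placed after $j$ satisfies $(p_l^U,l)\ge(q_l,l)>(t,j)$. The new list is therefore canonical and lexicographically smaller, which gives the same contradiction.

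For the count, consider a canonical partial solution $q$ on a set $A$ of $k$ products. Label each product with a customer whose breakpoint gives its price, or with $*$ if it is priced at its upper bound. We claim that $A$ and the labels determine the list.

Suppose that an initial segment of the list is known. For each remaining $j\in A$, let $t_j=p_j^U$ if its label is $*$. Otherwise, let $t_j$ be the breakpoint of its labeling customer against the known segment. Adding alternatives can only lower a breakpoint, so

$$
t_j\ge q_j,\quad\text{with equality if $j$ comes next.} \tag{2}
$$

Since the pairs $(q_j,j)$ increase along the list, the next entry is the smallest pair $(t_j,j)$. This proves the claim.

Hence there are at most $\binom Jk(M+1)^k$ canonical partial solutions of length $k$. Visiting one costs $O((J-k)M\log M)$, and

$$
\sum_{k=0}^{J-1}(J-k)\binom Jk(M+1)^k=J(M+2)^{J-1}.
$$

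The bound follows. $\square$

## 6 Conclusions

The exactness of the BEA follows from rounding upward to the lexicographically first breakpoint solution. If a customer paid less after the rounding, that customer's indifference price would produce an earlier solution. The comparison holds for each customer, so Proposition 4.1 also covers any objective that is nondecreasing in the individual payments, such as revenue with nonnegative sampling weights.

For the same model, the factor $J!$ can be removed from the running time by a small change to the search, although the dependence on $J$ remains exponential. Our results do not cover capacity constraints, under which one customer's choice depends on the choices of others.

## References

Chen, X., Diakonikolas, I., Paparas, D., Sun, X., & Yannakakis, M. (2013). The complexity of optimal multidimensional pricing. *arXiv preprint arXiv:1311.2138*.

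Dijkstra, E. W. (1959). A note on two problems in connexion with graphs. *Numerische Mathematik*, *1*, 269–271.

Dobson, G., & Kalish, S. (1988). Positioning and pricing a product line. *Marketing Science*, *7*(2), 107–125.

Haering, T., Legault, R., Torres, F., & Bierlaire, M. (2025). *Heuristics and exact algorithms for capacitated and uncapacitated choice-based pricing* (Report TRANSP-OR 250508). EPFL.

Haering, T., Legault, R., Torres, F., Ljubić, I., & Bierlaire, M. (2023). *Exact algorithms for continuous pricing with advanced discrete choice demand models* (Report TRANSP-OR 231211). EPFL.

Haering, T., Legault, R., Torres, F., Ljubić, I., & Bierlaire, M. (2024). Exact algorithms for continuous pricing with advanced discrete choice demand models. *OR Spectrum*. doi:10.1007/s00291-024-00799-3.

Labbé, M., Marcotte, P., & Savard, G. (1998). A bilevel model of taxation and its application to optimal highway pricing. *Management Science*, *44*(12), 1608–1622.

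Paneque, M. P., Bierlaire, M., Gendron, B., & Azadeh, S. S. (2021). Integrating advanced discrete choice models in mixed integer linear optimization. *Transportation Research Part B: Methodological*, *146*, 26–49.

Shioda, R., Tunçel, L., & Myklebust, T. G. J. (2011). Maximum utility product pricing models and algorithms based on reservation price. *Computational Optimization and Applications*, *48*(2), 157–198.

## A An absolute constant in Proposition 4.2

We show that Algorithm 1, without pruning, makes $O(J!M^{J-1})$ visits uniformly in $J\ge1$ and $M\ge2$.

Cut a partial solution of length $k\ge1$ into maximal blocks of equal price, and let $r$ be the number of blocks. Label the first product of each block as in Section 5. Prices increase strictly from block to block. So by (2), whose derivation does not use canonicity, the next block is always the one whose first product has the smallest $t_j$, and $t_j$ is its price. The unordered collection of labeled blocks, each with its internal order, therefore determines the partial solution.

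There are $\frac{J!}{(J-k)!\,r!}\binom{k-1}{r-1}(M+1)^r$ such collections, and each partial solution is visited under $(J-k)!$ orderings. Since $3^r/r!\le5$ for all $r$, the number of visits at length $k$ is at most

$$
J!\sum_{r=1}^k\binom{k-1}{r-1}\frac{(M+1)^r}{r!}\ \le\ 5\,J!\Bigl(1+\frac{M+1}{3}\Bigr)^k\ \le\ 5\,J!\,M^k .
$$

There are $J!$ visits at length $0$. Summing over $0\le k\le J-1$ gives at most $10\,J!\,M^{J-1}$ visits, each of cost $O(M\log M)$.
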